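# A Restoration Uncertainty Principle: Posterior Voids and the Sharp Perception–Robustness Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A restoration algorithm has high joint perceptual quality when its input–output pairs are distributed like true measurement–signal pairs. Ohayon, Michaeli and Elad (2024) proved that a deterministic algorithm within Wasserstein distance $\varepsilon$ of this ideal has Lipschitz constant $\Omega(\varepsilon^{-1/2})$. We determine the true rate and its dependence on injected randomness.

For $m$-dimensional measurements and regular $k$-dimensional posteriors, the optimal Lipschitz constant is $\Theta(\varepsilon^{-\max(1,k/m)})$. This follows from a **Restoration Uncertainty Principle**, which relates perceptual error, Lipschitz constant and seed entropy for every law of finite conditional entropy. For uniform laws, an explicit estimator attains it within a universal factor in every dimension. A **void** between posterior modes raises the rate in $W_p$ to $\Theta(\varepsilon^{-\max(p+1,k/m)})$. At a **Critical Entropy** of at most two bits, the exponent due to the void drops from $p+1$ to $p$. If the mode weights vary with the measurement, no amount of randomness lowers it further.

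## 1. Introduction

Super-resolution, deblurring and inpainting estimate a signal $X$ from a measurement $Y$ that does not determine it. A posterior sampler represents the ambiguity with random numbers. A deterministic network can only imitate it by giving very different outputs to nearby inputs.

Ohayon et al. (2024) turned this observation into the *perception–robustness tradeoff*. If the degradation is not invertible and $(Y,f(Y))$ is within $\varepsilon$ of $(Y,X)$ in $W_p$, then
$$\operatorname{Lip}(f)\ge c_1\varepsilon^{-1/2}-c_2 .$$
To our knowledge this is the best known bound, and no matching estimator is known. It leaves a basic question open: *how sensitive must a realistic restoration algorithm be, and how much randomness relieves it?*

Our starting point is an idea of Wu, Xie and Li (2026) about counterfactual transport. They argue that deterministic maps tear when they carry mass across regions of vanishing density, and that avoiding the tear requires a minimum amount of entropy. We apply this idea to inverse problems, which they do not consider. Our proofs do not rely on their theorems.

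**The Premise: Robustness at a Fixed Seed.** For randomized estimators, we measure sensitivity with the seed held fixed, as in Hotegni et al. (2026). This is the counterfactual notion: it asks what the same run would have produced from a slightly different measurement. For deterministic estimators it is exactly the notion of Ohayon et al.

### 1.1 Summary of Contributions

Let $H$ be the entropy of the seed, and put
$$r=\min(m,k),\qquad V=(e^{-H}\varepsilon^{-k})^{1/r}.$$

1. **Tearing and the Critical Entropy.** A posterior void forces Lipschitz constant $\Omega(\varepsilon^{-(p+1)})$ below an explicit entropy $H_c$. If the mode weights vary, it forces $\Omega(\varepsilon^{-p})$ at every entropy (Theorem 6).
2. **The Restoration Uncertainty Principle.** Every law of finite conditional entropy forces Lipschitz constant $\Omega(V)$, with explicit constants (Theorem 8). For deterministic estimators and bounded posterior densities, this sensitivity occurs at most inputs (Corollary 9).
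3. **Matching Estimators.** We attain these bounds (Theorem 11, Proposition 12) and give an upper bound for arbitrary bounded posteriors (Theorem 13).
4. **Sharp Scaling Laws.** The optimal Lipschitz constant has the following order (Theorem 14).

| Posterior | Deterministic | Seed entropy $H$ | Unlimited seed |
|---|---|---|---|
| No void | $\varepsilon^{-\max(1,k/m)}$ | $1+V$ | $1$ |
| Two modes, varying weights | $\varepsilon^{-\max(p+1,k/m)}$ | $V+\varepsilon^{-(p+1)}$ if $H<H_c$; $V+\varepsilon^{-p}$ if $H>H_c$ | $\varepsilon^{-p}$ |

The entry for $H>H_c$ is sharp up to one logarithm. All other entries are sharp up to constants.

## 2. Related Work

**Perception, Distortion and Robustness.** Blau and Michaeli (2018) introduced the perception–distortion tradeoff. Ohayon et al. (2023) argued that stochastic estimators are more robust than deterministic ones, and Ohayon et al. (2024) is the closest earlier work. Cohen et al. (2024) use conditional entropy power to relate perception to uncertainty, without a Lipschitz constraint.

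**Lipschitz Generators.** Tanielian et al. (2020) and Salmona et al. (2022) show that a Lipschitz generator must place mass between separated modes. They constrain only the output law. Matching the joint law forces a deterministic map to cross the void repeatedly, at the scale of the allowed error.

**Borrowed Techniques.** We build on four existing ideas.

- (i) Theorem 6 interpolates between a perimeter and a weak norm, as in Kohn and Otto (2002).
- (ii) Theorem 8 follows the proof of Shannon's rate–distortion lower bound. Its geometric input is a weighted form of Mourtada's (2023) contraction inequality for the Wills functional.
- (iii) Lemma 10 adapts the sawtooth generators of Bailey and Telgarsky (2018). We need fractional ratios $k/m$ and dimension-free constants.
- (iv) The threshold $H_c$ is the minimum exogenous entropy of entropic causal inference (Kocaoglu et al., 2017), applied to the mode label. Geometric seeds of two bits also appear in Li (2021).

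## 3. Mathematical Preliminaries

Norms are Euclidean, logarithms are natural, and $p\in[1,\infty)$ is fixed. Unspecified constants may depend on $p$, the dimensions and the law of $(Y,X)$, but never on $\varepsilon$ or the estimator. We write $\psi_t$ for a smooth symmetric mollifier supported in the ball of radius $t$, so that $\operatorname{Lip}(\psi_t*u)\le C\|u\|_\infty/t$.

### 3.1 Estimators

**Definition 1 (Tradeoff Function).** An *$L$-Lipschitz estimator* is $\hat X=f(Y,S)$, where $f$ is measurable, the seed $S$ is independent of $Y$, and every $f(\cdot,s)$ is $L$-Lipschitz on the support of $Y$. Its *joint perceptual index* is
$$\mathcal W_p(f)=W_p\big(\operatorname{Law}(Y,\hat X),\operatorname{Law}(Y,X)\big).$$
Let $\mathcal L_p(\varepsilon,H)$ be the infimum of the $L\ge1$ for which some $L$-Lipschitz estimator has $\mathcal W_p(f)\le\varepsilon$ and Shannon entropy $H(S)\le H$.

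Thus $H=0$ means deterministic, and $H=\infty$ allows any seed.

### 3.2 Two Model Geometries

**Definition 2 (Models).** In both models, $Y$ is uniform on $[0,1]^m$ and $U$ is uniform on $[0,1]^k$, with $m,k\ge1$.

- In the *cube model*, $X=U$ is independent of $Y$.
- In the *two-mode model*, $X=(B,U)$ with $B\in\{0,1\}$ and $U$ independent of $(Y,B)$. The weight $w(y)=\mathbb P(B=1\mid Y=y)$ is Lipschitz, nonconstant and takes values in $(0,1)$.

Two laws are *equivalent* if one is the image of the other under a map $(y,x)\mapsto(\alpha(y),\beta(y,x))$ that is bi-Lipschitz on the joint support, with $\alpha$ bi-Lipschitz on the support of the measurement. The ambient dimensions may differ, so $m$ and $k$ are intrinsic dimensions.

**Lemma 3 (Change of Coordinates).** *The tradeoff functions of equivalent laws satisfy $\mathcal L_p(C\varepsilon,H)\le C\mathcal L'_p(\varepsilon,H)$, and conversely.*

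*Proof.* Extend $\alpha$ and $\beta$ to globally Lipschitz maps. Given an estimator $f'$ for the original law, set
$$f(\alpha(y),s)=\beta(y,f'(y,s)).$$
The joint law for $f$ is the image of the joint law for $f'$ under $(\alpha,\beta)$, and the same holds for the true laws. The index and the Lipschitz bound therefore grow by at most constant factors. The inverse map has the same triangular form, which gives the converse. ∎

Every positive Lipschitz density on $[0,1]^{m+k}$ is equivalent to the cube model. Indeed, its successive conditional distribution functions form a Lipschitz triangular map with diagonal derivatives bounded below, and the inverse is Lipschitz by induction on the coordinates. Replacing $X$ by $(Y,X)$ is also an equivalence, so noiseless inpainting and subsampling are covered.

## 4. Tearing Across Voids: The Critical Entropy

**Assumption 4 (Posterior Void).** There is a Lipschitz function $\theta(y,x)\in[0,1]$ such that $\theta(Y,X)\in\{0,1\}$ almost surely. On some open cube $Q\subset\mathbb R^m$, the measurement $Y$ has a density $\rho$ bounded above and away from zero. Write $w(y)=\mathbb E[\theta(Y,X)\mid Y=y]$.

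Such a $\theta$ exists whenever the joint support splits into two sets at positive distance. We assume no regularity of $w$.

**Definition 5 (Critical Entropy).** For a distribution $q$ on $\mathbb N$, let $\Sigma(q)=\{q(A):A\subset\mathbb N\}$ be its set of subset sums. This set is compact, being a continuous image of $\{0,1\}^{\mathbb N}$. Define
$$H_c=\inf\{H(q): w(y)\in\Sigma(q)\text{ for almost every }y\in Q\}.$$

The choice $q_s=2^{-s}$ gives $H_c\le\log4$. Conversely, $H_c$ is at least the essential supremum on $Q$ of the binary entropy of $w$. Hence $H_c>0$ whenever the mode is ambiguous on a subset of $Q$ of positive measure.

**Theorem 6 (The Cost of Tearing).** *Under Assumption 4, the following hold for all sufficiently small $\varepsilon$.*

*(a) For each fixed $H<H_c$, we have $\mathcal L_p(\varepsilon,H)\ge c\,\varepsilon^{-(p+1)}$.*

*(b) If $w$ is not almost everywhere constant on $Q$, then $\mathcal L_p(\varepsilon,\infty)\ge c\,\varepsilon^{-p}$.*

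*Proof.* Take an $L$-Lipschitz estimator with $L\ge1$ and index at most $\varepsilon$. Let $\chi$ be $3\theta-1$ clipped to $[0,1]$, and put
$$v_s(y)=\chi(y,f(y,s)),\qquad v(y)=\mathbb E\,v_S(y).$$

**Step 1: Little mass in the void means few crossings.** A point with $0<\chi<1$ is at distance at least $1/(3\operatorname{Lip}\theta)$ from the true support. Markov's inequality in an optimal coupling gives
$$\mathbb P(0<v_S(Y)<1)\le C\varepsilon^p.\tag{1}$$
Each $v_s$ is $CL$-Lipschitz, and its gradient vanishes almost everywhere on $\{v_s\in\{0,1\}\}$. Since $S$ is independent of $Y$ and $\rho$ is bounded below,
$$\int_Q|\nabla v|\le CL\varepsilon^p.\tag{2}$$
For Lipschitz $\varphi$ supported in $Q$, test the two joint laws against $\varphi(y)\chi(y,x)$. Since $W_1\le W_p$, the function $u=(v-w)\rho$ satisfies
$$\Big|\int\varphi u\Big|\le C\varepsilon\,(\operatorname{Lip}\varphi+\|\varphi\|_\infty).\tag{3}$$

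**Step 2: A subcritical seed cannot match the weights.** Fix $H<H_c$. A nonincreasing distribution $q$ with $H(q)\le H$ has $q_s\le1/s$, so $\sum_{s>n}q_s\le H/\log n$. Entropy is lower semicontinuous, so these distributions form a compact subset of $\ell^1$.

On this set, the function $q\mapsto\int_Q\operatorname{dist}(w,\Sigma(q))\rho$ is 1-Lipschitz, and it is positive by the definition of $H_c$. Hence there are $\kappa>0$ and a closed cube $Q'\subset Q$ such that
$$\int_{Q'}\operatorname{dist}(w,\Sigma(q))\,\rho\ge\kappa\qquad\text{whenever }H(q)\le H.$$
Let $q$ be the law of $S$. Then $v(y)$ is within $\mathbb P(0<v_S(y)<1)$ of the subset sum $q\{s:v_s(y)=1\}$. By (1),
$$\int_{Q'}|u|\ge\kappa-C\varepsilon^p.\tag{4}$$

**Step 3: The mismatch must oscillate at scale $\varepsilon$.** Let $t$ be small. Applying (3) to $\varphi=\psi_t*(\mathbf 1_{Q'}\operatorname{sign}(\psi_t*u))$ gives
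$$\int_{Q'}|\psi_t*u|\le C_1\varepsilon/t.$$
Since $\rho$ is bounded and $0\le v\le1$, (2) gives
$$\int_{Q'}|u-\psi_t*u|\le CtL\varepsilon^p+\omega(t).$$
Here $\omega(t)\to0$ is the sum of the local $L^1$ moduli of continuity of $\rho$ and $w\rho$. It does not depend on the estimator.

Take $t=4C_1\varepsilon/\kappa$ and compare with (4). For small $\varepsilon$ we obtain $\kappa/2\le CL\varepsilon^{p+1}$, which proves (a).

**Step 4: Unlimited entropy.** If (b) fails, there are estimators with $\varepsilon_j\to0$ and $L_j\varepsilon_j^p\to0$. By (2) and the Poincaré inequality, a subsequence of their functions $v$ converges in $L^1(Q)$ to a constant. By (3), $w$ equals that constant almost everywhere on $Q$, a contradiction. ∎

## 5. The Restoration Uncertainty Principle

The second obstruction is volume. The graph map of an $L$-Lipschitz function from $\mathbb R^m$ to $\mathbb R^k$ has Jacobian at most $(1+L^2)^{r/2}$. The same factor bounds every fibre of a Gaussian tube around the graph.

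**Lemma 7 (Gaussian Tube Bound).** *Let $A\subset\mathbb R^m$ be nonempty and let $f:A\to\mathbb R^k$ be $L$-Lipschitz. Let $d(y,x)$ be the distance from $(y,x)$ to its graph. For every $y\in\mathbb R^m$ and $\lambda>0$,*
$$\int_{\mathbb R^k}e^{-\lambda d(y,x)^2}\,dx\le(1+L^2)^{r/2}\int_{\mathbb R^k}e^{-\lambda|x|^2}\,dx.$$

*Proof.* Extend $f$ to $\mathbb R^m$ by Kirszbraun's theorem, which can only decrease $d$. After translating and scaling, assume $y=0$ and $\lambda=1/2$.

For every $t$ we have $|x-f(0)|\le|x-f(t)|+L|t|$. By Cauchy–Schwarz, $|x-f(0)|^2\le(1+L^2)\,d(0,x)^2$. Integration gives the bound with exponent $k/2$.

For the exponent $m/2$, let $G\sim N(0,I_k)$ and $G'\sim N(0,I_m)$. Expanding the square gives
$$(2\pi)^{-k/2}\int e^{-d(0,x)^2/2}dx=\mathbb E\sup_t\exp\Big(\langle G,f(t)\rangle-\tfrac12|f(t)|^2-\tfrac12|t|^2\Big).$$
The increments of $\langle G,f(t)\rangle$ have variances at most those of $L\langle G',t\rangle$. Apply Lemma 15 (Appendix A.1) to finite sets increasing to a dense subset of $\mathbb R^m$. The right side is then at most
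$$\mathbb E\sup_t e^{L\langle G',t\rangle-(1+L^2)|t|^2/2}=\mathbb E\exp\frac{L^2|G'|^2}{2(1+L^2)}=(1+L^2)^{m/2}.\qquad∎$$

**Theorem 8 (Restoration Uncertainty Principle).** *Let $Y\in\mathbb R^m$ and $X\in\mathbb R^k$ have finite conditional differential entropy $h=h(X\mid Y)$. For $L\ge0$ and $H<\infty$, put*
$$\sigma=\frac{e^{h/k}}{\sqrt{2\pi e}},\qquad \Gamma=\sqrt k\;e^{-H/k}\,(1+L^2)^{-r/(2k)}.$$
*Every $L$-Lipschitz estimator with $H(S)\le H$ satisfies*
$$\mathcal W_2(f)\ge\sigma\Gamma,\qquad \mathcal W_1(f)\ge\sigma\Gamma/e.$$

*Proof.* Let $p\in\{1,2\}$, and take any $\varepsilon>0$ with $\mathcal W_p(f)\le\varepsilon$. Let $d_s$ be the distance to the graph of $f(\cdot,s)$, and put $q_s=\mathbb P(S=s)$.

**Step 1: A density built from the estimator.** Define
$$Z=(1+L^2)^{r/2}\int_{\mathbb R^k} e^{-\lambda|x|^p}dx,\qquad \nu(x\mid y)=Z^{-1}\sum_s q_s\,e^{-\lambda d_s(y,x)^p}.$$
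Then $\int\nu(x\mid y)\,dx\le1$. For $p=2$ this is Lemma 7. For $p=1$ it follows from Lemma 7 and the mixture identity
$$e^{-t}=\int_0^\infty(\pi u)^{-1/2}e^{-u}e^{-t^2/(4u)}\,du\qquad(t\ge0).$$

**Step 2: The entropy balance.** Attach the seed to an optimal coupling. This produces $(Y,X,Y',S)$ in which $(Y,X)$ has the true law and
$$\mathbb E\,d_S(Y,X)^p\le\mathbb E\big|(Y,X)-(Y',f(Y',S))\big|^p\le\varepsilon^p.$$
Use Gibbs' inequality, and keep only the term $s=S$ in $\nu$:
$$h\le-\mathbb E\log\nu(X\mid Y)\le H+\lambda\varepsilon^p+\log Z.\tag{5}$$

**Step 3: Optimization.** For $p=2$, take $\lambda=k/(2\varepsilon^2)$. Then (5) reads
$$h\le H+\frac r2\log(1+L^2)+\frac k2\log\frac{2\pi e\,\varepsilon^2}{k},$$
which is the first claim.

For $p=1$, take $\lambda=k/\varepsilon$. We have $\int e^{-\lambda|x|}dx=k!\,b_k\lambda^{-k}$, where $b_k\le(2\pi e/k)^{k/2}$ is the volume of the unit ball. Since $k!\le k^k$, the same inequality holds with $e\varepsilon$ in place of $\varepsilon$. ∎

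A large Lipschitz constant could be due to a few rare inputs. The next result excludes this.

**Corollary 9 (Most Inputs Are Fragile).** *Suppose the conditional density of $X$ given $Y$ is at most $K$. Let $f$ be a measurable deterministic estimator with $\mathcal W_1(f)\le\varepsilon$. If $f$ is $L$-Lipschitz on a Borel set $A$, then*
$$\mathbb P(Y\in A)^{1+1/k}\le12\,K^{1/k}\,\frac{\varepsilon}{\sqrt k}\,(1+L^2)^{r/(2k)}.$$

*Proof.* Let $a=\mathbb P(Y\in A)>0$, and build $d$ and $\nu$ from the graph of $f|_A$. In the coupling, condition on $E=\{Y'\in A\}$. Then $\mathbb E[d(Y,X)\mid E]\le\varepsilon/a$ and $\mathbb E[\nu(X\mid Y)\mid E]\le K/a$.

By Jensen's inequality, (5) holds with $H=0$, with $\log(a/K)$ in place of $h$, and with $\varepsilon/a$ in place of $\varepsilon$. Step 3 and the bound $e\sqrt{2\pi e}<12$ finish the proof. ∎

Take $A$ to be the set of inputs at which no perturbation is amplified by more than $L$. For small $\varepsilon$, at least 99% of inputs then admit a perturbation amplified by $c\,\varepsilon^{-\max(1,k/m)}$.

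## 6. Algorithmic Realization: Digit Folding

### 6.1 A Dimension-Free Optimal Estimator

A deterministic estimator can use the fine digits of its input as a seed. We need to redistribute those digits continuously, without wasting any. Let $\tau(t)=2\operatorname{dist}(t,\mathbb Z)$, applied coordinatewise. This map is 2-Lipschitz and sends the uniform law modulo 1 to the uniform law on $[0,1]$.

**Lemma 10 (Digit Map).** *For every integer $b\ge0$ there is a map $g_b:[0,1]^r\to[0,1]^k$, constant when $b=0$, such that*
$$\operatorname{Lip}(g_b)\le6\cdot2^{b(k/r-1)},\qquad W_\infty\big((g_b)_\#\mathrm{Unif},\mathrm{Unif}\big)\le2\sqrt k\,2^{-b}.$$

*Proof.* If $b=0$, take the centre of the cube. If $b\ge1$ and $k\le m$, take the identity. In the remaining case $r=m<k$, and we put $\ell=\lceil(k-m)b/m\rceil$.

For $i\le m$ and $j\le k-m$, define blocks of digit positions
$$P_i=\{(i-1)\ell+1,\dots,i\ell\},\qquad T_j=\{(j-1)b+1,\dots,jb\}.$$
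The $P_i$ cover all the $T_j$. Set
$$A_{ji}=2^{(j-1)b-(i-1)\ell}\,\mathbf 1\{P_i\cap T_j\ne\emptyset\},\qquad g_b(y)=\tau(2^\ell y,\,Ay).$$

The nonzero entries in any row or column of $A$ are distinct powers of two, each at most $2^{\ell-1}$. All row and column sums are therefore at most $2^\ell$, and Schur's test gives $\|A\|\le2^\ell$. Hence
$$\operatorname{Lip}(g_b)\le2\sqrt2\cdot2^\ell\le6\cdot2^{b(k/m-1)}.$$

For uniform $y$, write
$$y_i=\sum_{t=1}^{\ell}\xi_{(i-1)\ell+t}\,2^{-t}+2^{-\ell}z_i.$$
The $\xi_n$ are fair bits, the $z_i$ are uniform on $[0,1)$, and all are independent. Modulo 1, we have $2^\ell y=z$.

If the bit $\xi_n$ appears in $(Ay)_j$, its coefficient is $2^{(j-1)b-n}$. Bits before $T_j$ contribute integers, and bits after $T_j$ contribute less than $2^{-b}$ in total. Thus, modulo 1,
$$(Ay)_j=D_j+c_j(z)+E_j,\qquad D_j=\sum_{n\in T_j}\xi_n2^{(j-1)b-n},\qquad 0\le E_j<2^{-b},$$
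where $c_j$ is linear. The $D_j$ are uniform on $2^{-b}\mathbb Z\cap[0,1)$, and they are independent of each other and of $z$.

Replace each $E_j$ by a fresh uniform variable on $[0,2^{-b})$. The vector becomes exactly uniform modulo 1, and each coordinate moves by at most $2^{-b}$. Applying $\tau$ gives the required coupling. ∎

> **Algorithm 1: Digit Folding**
>
> **Input:** $y\in[0,1]^m$ and integers $a,b\ge0$. Put $M=2^{a+b}$.
> 1. Draw $S$ uniformly from $\{0,\dots,2^a-1\}^k$.
> 2. Compute the phase $\phi(y)=(\tau(My_i/2))_{i\le r}$.
> 3. **Return** $F_{a,b}(y,S)=2^{-a}\big(S+g_b(\phi(y))\big)$.

**Theorem 11 (Tightness in Every Dimension).** *In the cube model, for all $m,k\ge1$, all $L,H\in[0,\infty)$ and all $p\ge1$,*
$$\Gamma/12\;\le\;\inf_f\mathcal W_p(f)\;\le\;63\,\Gamma,$$
*where the infimum is over $L$-Lipschitz estimators with $H(S)\le H$.*

*Proof.* The lower bound is Theorem 8 with $h=0$.

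The estimator $F_{a,b}$ uses entropy $ka\log2$. Its Lipschitz constant is at most $6\cdot2^{bk/r}$, and it is zero if $b=0$.

Divide the first $r$ coordinates into cells of side $1/M$. The phase maps each cell affinely onto $[0,1]^r$. Hence $F_{a,b}(Y,S)$ is independent of the pair formed by the cell of $Y$ and its other $m-r$ coordinates. By Lemma 10, its law is within $2\sqrt k/M$ of uniform in $W_\infty$.

Move the output to an exactly uniform variable, and resample the first $r$ coordinates of $Y$ within their cell. The result has the true joint law, so
$$\mathcal W_p(F_{a,b})\le\sqrt{5k}\;2^{-a-b}.$$

Take $a=\lfloor H/(k\log2)\rfloor$, so that $2^{-a}\le2e^{-H/k}$. Let $b$ be the largest positive integer with $6\cdot2^{bk/r}\le L$, or $0$ if there is none. Then $\sqrt{1+L^2}\le7\cdot2^{(b+1)k/r}$, so $2^{-b}\le14(1+L^2)^{-r/(2k)}$. Finally, $28\sqrt5<63$. ∎

### 6.2 Crossing a Void

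**Proposition 12 (Estimators for Two Modes).** *In the two-mode model, for small $\varepsilon$:*

*(a) $\mathcal L_p(\varepsilon,0)\le C(\varepsilon^{-k/r}+\varepsilon^{-(p+1)})$.*

*(b) For each fixed $H_1>H_c$, uniformly in $H\ge H_1$, we have $\mathcal L_p(\varepsilon,H)\le C(V+\varepsilon^{-p}\log(1/\varepsilon))$.*

*(c) $\mathcal L_p(\varepsilon,\infty)\le C\varepsilon^{-p}$.*

*Proof.* Let $\delta=2^{-J}$ be comparable to a small multiple of $\varepsilon$. Divide $[0,1]^m$ into cubes of side $\delta$, and let $\bar w(y)$ be the average of $w$ over the cube containing $y$. If the laws of $\hat X$ and $X$ given each cube are within $C\delta$ in $W_\infty$, then the joint index is $O(\delta)$. In (a) and (b), we first achieve this with a discontinuous estimator and then repair it.

**(a)** Cut each cube perpendicular to the first axis into boxes $R_0,R_1$ of relative volumes $1-\bar w$ and $\bar w$. All their sides are comparable to $\delta$. On $R_i$, output $(i,g_J(z))$, where $z$ consists of the first $r$ coordinates of $y$ after rescaling $R_i$ to the unit cube. This estimator has index $O(\delta)$, and it is $C\delta^{-k/r}$-Lipschitz on each box.

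Multiply it by $\min\{1,\delta^{-(p+1)}\operatorname{dist}(y,\text{box faces})\}$. The product is continuous, with Lipschitz constant $C(\delta^{-k/r}+\delta^{-(p+1)})$. The change is bounded and occurs on a set of measure $O(\delta^p)$. The index therefore remains $O(\delta)$.

**(b) Step 1: The seed.** Choose $q$ with $H(q)<H_1$ and $w\in\Sigma(q)$ almost everywhere. By continuity, the inclusion holds everywhere.

With probability $1-\eta$, let $S_1$ be a *main value* drawn from $q$. Otherwise let it be a *corrector* $(j,i)$, where $j\ge1$ and $i\in\{1,2\}$, with conditional probability $2^{-j-1}$. Fix $\eta>0$ so small that $H(S_1)\le H_1$.

Fix $\gamma\in(0,1/8]$ with $2\gamma\le w\le1-2\gamma$. Fix a dyadic length $\lambda\le1$ with $\operatorname{Lip}(w)\sqrt m\,\lambda\le\gamma\eta$, and assume $\delta\le\lambda$. For $j\ge0$, let $\mathcal G_j$ be the dyadic grid of side $\max(\lambda2^{-j},\delta)$.

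**Step 2: Exact weights.** On a cube of $\mathcal G_0$ with centre $y_0$, choose a set $A$ with $q(A)=w(y_0)$. A main value $s$ outputs the bit $\mathbf 1\{s\in A\}$. The correctors must supply the fraction
$$x_0(y)=w(y_0)+\frac{\bar w(y)-w(y_0)}{\eta}\in[\gamma,1-\gamma].$$
This function oscillates by at most $\gamma2^{-j}$ on each cube of $\mathcal G_j$.

We choose digits $n_j(y)\in\{0,1,2\}$, constant on the cubes of $\mathcal G_j$, such that
$$x_j=2x_{j-1}-n_j/2\in[\gamma,1-\gamma].$$
This is possible by induction. On a cube of $\mathcal G_j$, the function $2x_{j-1}$ equals $2^jx_0$ minus a constant. Its range therefore lies in a subinterval of $[2\gamma,2-2\gamma]$ of length at most $\gamma$. The three intervals $[\gamma,1-\gamma]+n/2$ cover $[\gamma,2-\gamma]$ with overlaps of length at least $1/4$, so one of them contains that range.

Iterating gives $x_0=\sum_j2^{-j-1}n_j$. Let the corrector $(j,i)$ output $\mathbf 1\{i\le n_j(y)\}$. The output bit then depends only on $S_1$ and the $\delta$-cube of $y$. It equals 1 with probability
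$$(1-\eta)w(y_0)+\eta x_0(y)=\bar w(y).$$

**Step 3: The continuous coordinates.** Generate $U$ by $F_{a,b}$ with an independent seed, where
$$a=\min\Big\{J,\Big\lfloor\frac{H-H_1}{k\log2}\Big\rfloor\Big\},\qquad b=J-a.$$
This part has Lipschitz constant $O(1+V)$. Given the $\delta$-cube, it is independent of the bit and within $O(\delta)$ of uniform. The total entropy is at most $H$, and the index is $O(\delta)$.

**Step 4: Repair.** Assign the grid $\mathcal G_0$ to main values and $\mathcal G_j$ to the corrector $(j,i)$. Multiply each bit by $\min\{1,\Lambda\operatorname{dist}(y,\text{faces of its grid})\}$, which makes it $\Lambda$-Lipschitz. The output changes with probability at most
$$\frac C\Lambda\Big(1+\sum_{j\ge1}2^{-j}\min(2^j,\delta^{-1})\Big)\le\frac{C\log(1/\delta)}{\Lambda}.$$
Taking $\Lambda=\delta^{-p}\log(1/\delta)$ proves (b).

**(c)** Use the seed $(T,U)$, uniform on $[0,1]^{1+k}$. Output $\varepsilon^{-p}(w(y)-T)$ clipped to $[0,1]$, together with $U$. This differs from the exact sampler $(\mathbf 1\{T<w(y)\},U)$ by at most 1, and only with probability at most $\varepsilon^p$. ∎

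### 6.3 Arbitrary Posteriors

Up to a logarithm at one ratio of dimensions, two modes are already the worst case for deterministic restoration.

**Theorem 13 (Universal Upper Bound).** *Let $Y$ have a bounded density on $[0,1]^m$, and let $X\in[0,1]^k$ have any conditional law. Then, for small $\varepsilon$,*
$$\mathcal L_p(\varepsilon,0)\le C\varepsilon^{-\max(p+1,k/m)},$$
*with an additional factor $\log^{p+1}(1/\varepsilon)$ when $k/m=p+1$.*

The proof is in Appendix A.2.

## 7. Synthesis: The Sharp Scaling Laws

**Theorem 14 (Sharp Perception–Robustness Tradeoff).** *The following hold as $\varepsilon\to0$.*

*(a) For every law equivalent to the cube model, $\mathcal L_p(\varepsilon,H)\asymp1+V$ uniformly in $H\in[0,\infty]$. In particular,*
$$\mathcal L_p(\varepsilon,0)\asymp\varepsilon^{-\max(1,k/m)}.$$

*(b) For every law equivalent to a two-mode model with critical entropy $H_c\in(0,\log4]$,*
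$$\mathcal L_p(\varepsilon,H)\asymp\varepsilon^{-\max(p+1,k/m)}\qquad\text{for each fixed }H<H_c.$$
*For each fixed $H_1>H_c$, uniformly in $H\ge H_1$,*
$$c\,(V+\varepsilon^{-p})\le\mathcal L_p(\varepsilon,H)\le C\,(V+\varepsilon^{-p}\log(1/\varepsilon)).$$
*Moreover, $\mathcal L_p(\varepsilon,\infty)\asymp\varepsilon^{-p}$.*

*(c) In the setting of Theorem 13, if $k/m>p+1$ and $h(X\mid Y)$ is finite, then $\mathcal L_p(\varepsilon,0)\asymp\varepsilon^{-k/m}$. If instead $k/m<p+1$ and Assumption 4 holds with $H_c>0$, then $\mathcal L_p(\varepsilon,0)\asymp\varepsilon^{-(p+1)}$.*

*Proof.* For (a) and (b), Lemma 3 reduces the claims to the models themselves. Part (a) follows by solving Theorem 11 for $L$.

For (b), discarding the coordinate $B$ increases neither the index nor the Lipschitz constant. Thus (a) gives the lower bound $cV$. Theorem 6, with $\theta$ equal to the clipped coordinate $B$, gives the other lower bounds. Proposition 12 gives the upper bounds.

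Part (c) combines Theorem 13 with Theorem 8 and Theorem 6(a), respectively. ∎

## 8. Discussion and Implications for Inverse Problems

### 8.1 The Severity of the Degradation

The earlier exponent $1/2$ is the same for every degradation. The true exponent grows with the ratio of missing to observed dimensions. For example, suppose an image has a positive Lipschitz density on the cube and one pixel in sixteen is observed. For $p=1$ or $2$, the optimal deterministic Lipschitz constant is then of order $\varepsilon^{-15}$.

### 8.2 Two Roles of Entropy

Against the volume of a posterior, entropy acts gradually: each bit divides $V$ by $2^{1/r}$. Against a void, it acts through a threshold. Below $H_c$, the estimator must switch modes at scale $\varepsilon$ to obtain the right weights on average. Above $H_c$, rare seeds make the fine corrections. Some switching always remains, because the mode weights can change with $y$ only if some seeds change mode.

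## 9. Conclusion and Future Work

We have determined the order of the deterministic perception–robustness tradeoff for regular posteriors with and without a void. In the regimes of Theorem 14(c), the result needs no smoothness. We have also quantified how seed entropy changes the tradeoff.

We do not settle the case $H=H_c$, or the optimal form of the logarithmic factors in Proposition 12(b) and Theorem 13. Our lower bounds apply to unbounded laws, including Gaussian ones, but our matching estimators are for compactly supported laws.

## Appendix A. Extended Mathematical Proofs

### A.1 The Gaussian Comparison

**Lemma 15.** *Let $\xi,\xi'$ be centred Gaussian vectors in $\mathbb R^n$ with $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\xi'_i-\xi'_j)^2$ for all $i,j$. For any real numbers $c_i$,*
$$\mathbb E\max_i e^{c_i+\xi_i-\operatorname{Var}(\xi_i)/2}\le\mathbb E\max_i e^{c_i+\xi'_i-\operatorname{Var}(\xi'_i)/2}.$$

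*Proof.* For $\beta\ge1$, put $\Phi(z)=(\sum_ie^{\beta z_i})^{1/\beta}$. Direct differentiation gives $\partial_{ij}\Phi\le0$ for $i\ne j$. The identity $\Phi(z+t\mathbf 1)=e^t\Phi(z)$ gives $\sum_j\partial_{ij}\Phi=\partial_i\Phi$.

Let $K(t)$ interpolate linearly from the covariance of $\xi$ to that of $\xi'$. Let $Z_t$ be Gaussian with covariance $K(t)$ and means $c_i-K_{ii}(t)/2$. Gaussian integration by parts gives
$$\begin{aligned}\frac{d}{dt}\mathbb E\,\Phi(Z_t)&=\frac12\sum_{i,j}\dot K_{ij}\,\mathbb E\,\partial_{ij}\Phi-\frac12\sum_i\dot K_{ii}\,\mathbb E\,\partial_i\Phi\\&=-\frac14\sum_{i\ne j}(\dot K_{ii}+\dot K_{jj}-2\dot K_{ij})\,\mathbb E\,\partial_{ij}\Phi\;\ge\;0.\end{aligned}$$
Integrate over $t\in[0,1]$, and let $\beta\to\infty$ by dominated convergence. ∎

### A.2 Proof of Theorem 13

**Step 1: A discontinuous estimator.** Put $\delta=2^{-J}$, and divide $[0,1]^m$ into root cubes $R$ of side $\delta$. Subdivide $[0,1]^k$ dyadically, one coordinate at a time, to obtain a binary tree of depth $kJ$.

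Mirror this tree inside each $R$. Whenever a target cell is halved, cut the corresponding box perpendicular to its longest side. Place the cut so that the box assigned to each target cell $D$ has $Y$-probability $\mathbb P(Y\in R,X\in D)$. This is possible because $Y$ has a density. Discard boxes of zero volume.

Let $f_j(y)$ be the centre of the target cube of side $2^{-j}$ assigned to $y$. Thus $f_0$ is constant, and we set $f_j=f_0$ outside $[0,1]^m$. The laws of $(Y,f_J(Y))$ and $(Y,X)$ give equal mass to every product of a root cube and a leaf. Hence $\mathcal W_p(f_J)\le C\delta$.

**Step 2: The area of the cuts.** A cut in a box of volume $v$ has area at most $v^{1-1/m}$. At depth $n$ there are at most $\delta^{-m}2^n$ boxes, of total volume 1. By concavity, their cuts have total area at most $\delta^{-1}2^{n/m}$. The root faces have total area $O(\delta^{-1})$.

Therefore $\Delta_j=f_j-f_{j-1}$ is bounded by $C2^{-j}$, and its jump set has area at most $C\delta^{-1}2^{jk/m}$. The set of $y$ for which the segment $[y,y+z]$ meets the jump set has measure at most $|z|$ times this area. Consequently,
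$$\|\Delta_j-\psi_t*\Delta_j\|_{L^p}^p\le Ct\,\delta^{-1}2^{j(k/m-p)},\qquad \operatorname{Lip}(\psi_t*\Delta_j)\le C2^{-j}/t.$$

**Step 3: Smoothing each scale.** Put $\zeta=k/m-p-1$, and define
$$T=\sum_{j=1}^J2^{j\zeta/(p+1)},\qquad a_j=\frac{2^{j\zeta/(p+1)}}{T},\qquad t_j=a_j^p\,\delta^{p+1}\,2^{j(p-k/m)}.$$
Let $f=f_0+\sum_{j=1}^J\psi_{t_j}*\Delta_j$. Since the density of $Y$ is bounded,
$$\|f(Y)-f_J(Y)\|_{L^p}\le C\delta\sum_ja_j=C\delta.$$
Thus $\mathcal W_p(f)\le C\delta$. Moreover,
$$\operatorname{Lip}(f)\le C\delta^{-(p+1)}\sum_ja_j^{-p}2^{j\zeta}=C\delta^{-(p+1)}T^{p+1}.$$
The factor $T^{p+1}$ is $O(1)$ if $\zeta<0$, equals $J^{p+1}$ if $\zeta=0$, and is $O(\delta^{-\zeta})$ if $\zeta>0$. Taking $\delta$ comparable to a small multiple of $\varepsilon$ completes the proof. ∎
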